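# Exact Sparsity of Optimal Transport with Deformed $q$-Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract:** The deformed $q$-entropy of Bao and Sakaue joins quadratic regularization of optimal transport ($q=0$) to Shannon regularization ($q=1$), with the purpose of adjusting the fraction of zeros in the plan. We ask whether this fraction can be computed. At both endpoints, polynomial time suffices. For every fixed rational $q$ in between, we prove that the task is polynomial-time equivalent to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. Hardness persists for uniform marginals and four cost values, even if one only has to tell an $N\times N$ plan with at most $N^{1+\theta}$ nonzero entries from one with at least $(1-\theta)N^2$. The support is also hard to find for squared Euclidean costs in $\mathbb R^3$, where data of logarithmic bit length can produce doubly exponentially small nonzero entries. Finally, sparsity need not be monotone in $q$: it can follow any continuous curve to any accuracy.

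**Keywords:** optimal transport; entropy; sparsity; computational complexity; nonlinear networks

## 1. Introduction

Regularized optimal transport (OT) adds a strictly convex penalty to the transportation problem. Shannon entropy gives a plan without zeros [1], whereas the squared 2-norm permits exact zeros [2]. Bao and Sakaue [3] connected the two by deformed $q$-optimal transport ($q$-DOT). They measured the *sparsity* of a plan, its fraction of zero entries, by counting entries below machine epsilon, and they observed that it grows as $q$ decreases.

For continuous marginals and small regularization, the size of the support has since been estimated sharply [4–7]. Less is known about a given finite instance. At $q=0$, the support need not vary monotonically with the regularization strength [8]. Approximate solutions of separable convex flow problems take polynomial time [9], and the quadratic case can be solved exactly in strongly polynomial time [10]. Hochbaum [11] ruled out strongly polynomial approximation for general nonquadratic costs, but this does not prevent a polynomial-time algorithm from locating the zeros. To our knowledge, whether the sparsity of $q$-DOT can be computed has not been asked.

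We answer this question in terms of PosSLP, which captures polynomial-time computation with exact unit-cost arithmetic [12]. The sum-of-square-roots problem reduces to it, and no polynomial-time algorithm is known for either. Under a conjecture on radicals of polynomials, such an algorithm for PosSLP would imply $\mathrm{NP}\subseteq\mathrm{BPP}$ [13].

The closest hardness results concern semidefinite programming [14] and recursive Markov chains [15], where a reduction can write down a constraint for each gate. In $q$-DOT, only the marginals are constrained, and the plan is close to the equilibrium of a passive resistor network, in which large signals leak into small ones. Like Miltzow and Schmiermann [16], we obtain multiplication from a second-order Taylor term at a doubly exponentially small scale. To stop the leakage, we use the parity gadget that Cai, Fürer, and Immerman [17] designed for graph identification. Its symmetry cancels the unwanted terms at every order.

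We prove three results: (i) estimating the sparsity with any fixed error below $1/2$ is PosSLP-hard; (ii) finding the support is equivalent to PosSLP, already in $\mathbb R^3$; (iii) the sparsity can be an essentially arbitrary function of $q$. Section 2 fixes the notation, and Section 3 introduces the networks. Section 4 establishes (i) and (ii), and Section 5 establishes (iii).

## 2. Background

### 2.1. Preliminaries

We write $[x]_+=\max\{x,0\}$ and $[n]=\{1,\dots,n\}$. For an $n\times m$ matrix $\Pi$, let $\|\Pi\|_\infty$ be the largest modulus of an entry and $\mathrm{nnz}(\Pi)$ the number of nonzero entries. The sparsity is $\mathrm{sp}(\Pi):=1-\mathrm{nnz}(\Pi)/(nm)$, and $N:=\max\{n,m\}$. Inputs to algorithms are rational and written in binary.

### 2.2. Deformed $q$-Optimal Transport

An instance consists of positive probability vectors $a\in\mathbb R^n$ and $b\in\mathbb R^m$, a cost matrix $D$, and a strength $\lambda>0$. Let $\mathcal U(a,b)$ be the set of nonnegative matrices with marginals $a$ and $b$. For $q\in[0,1)$, the $q$-DOT plan $\Pi^q$ is the unique minimizer over $\mathcal U(a,b)$ of

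$$\langle D,\Pi\rangle+\frac{\lambda}{2-q}\sum_{i,j}\big(\Pi_{ij}\log_q\Pi_{ij}-\Pi_{ij}\big),\qquad \log_q x=\frac{x^{1-q}-1}{1-q}.\tag{1}$$

Put $p:=1-q$, $s:=1/p$, and $T:=\lambda/p$. By the Karush–Kuhn–Tucker conditions, $\Pi\in\mathcal U(a,b)$ equals $\Pi^q$ if and only if there are $u\in\mathbb R^n$ and $v\in\mathbb R^m$ such that

$$\Pi_{ij}=\left[\frac{u_i-v_j-D_{ij}}{T}\right]_+^{s}\quad\text{for all }i,j.\tag{2}$$

Except in Section 5, we fix a rational $q\in(0,1)$ and write $p=\alpha/\beta$ with integers $0<\alpha<\beta$. Constants may depend on $q$.

### 2.3. Straight-Line Programs

A straight-line program of length $L$ defines integers $g_0=1$ and $g_k=g_i\circ g_j$ for $k\in[L]$, where $i,j<k$ and $\circ\in\{+,-,\times\}$. PosSLP asks whether $g_L>0$. Replacing the output by $2g_L-1$, we always assume that $g_L\ne0$.

A decision problem belongs to $\mathrm P^{\mathrm{PosSLP}}$ if and only if it can be solved in polynomial time with unit-cost exact arithmetic ($+,-,\times,\div$) and comparisons, starting from the constants 0 and 1 (Proposition 1.1 of [12]).

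## 3. Nonlinear Networks and Multiplication Gadget

### 3.1. Networks and Their Equilibria

We regard the deviation of a plan from a reference plan as an electric current.

**Definition 1** (Network). A *law* is an increasing continuous bijection $\psi:\mathbb R\to\mathbb R$ that is analytic near 0 and satisfies $\psi(0)=0$, $\psi'(0)>0$, and $\psi''(0)\neq0$. A *network* consists of a law, a weakly connected loopless directed multigraph with edge set $E$, a source edge $e_0\in E$, and a bias $\delta\in(0,1/2]$. Node potentials $\phi$ give the edge $e=(w,w')$ the voltage and current

$$V_e:=\phi(w)-\phi(w'),\qquad J_e:=\psi(V_e+\delta\,\mathbf 1_{e=e_0}).$$

They form an *equilibrium* if current is conserved at every node.

A *load* is one additional edge $(o^+,o^-)$ that carries the current $\Gamma(\phi(o^+)-\phi(o^-))$, where $\Gamma$ is continuous and nondecreasing and $\Gamma(0)=0$.

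We use two laws. Each is given on $[-1/2,1/2]$ and extended linearly outside.

**Example 1** (One entry). An entry of the form (2) with reference value 1 has the law $\psi(V)=(1+V)^s-1$. Here, $\psi''(0)=s(s-1)\neq0$.

**Example 2** (Two entries in one column). Let $f:=2^\beta$. Changing the entries $(1,f)$ of a column to $(1+J,f-J)$ requires the voltage

$$\Lambda(J):=\big((1+J)^p-1\big)+\big(f^p-(f-J)^p\big)\tag{3}$$

between their rows. Because $\Lambda'(0)>0$ and $\Lambda''(0)=p(p-1)(1-f^{p-2})\ne0$, the inverse $\psi=\Lambda^{-1}$ is a law.

In both examples, the second derivative vanishes at $q=0$. The next lemma collects standard properties of monotone networks (cf. [18]). Appendix C.1 contains a proof.

**Lemma 1.** *With or without a load, an equilibrium exists and is unique up to an additive constant. Moreover, the following hold.*

*(a) If a node set $W$ contains neither end of $e_0$, its potentials lie between the smallest and largest potentials of its neighbors outside $W$.*

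*(b) Any two potentials differ by at most $\delta$, and $|V_e+\delta\mathbf 1_{e=e_0}|\le\delta$ for all $e\in E$.*

*(c) Attaching a load preserves the sign of $\phi(o^+)-\phi(o^-)$ and does not increase its modulus.*

### 3.2. Multiplication Gadget

A *signal* $z$ is a pair of nodes $z^+,z^-$, called *terminals*. Its value, also denoted by $z$, is $(\phi(z^+)-\phi(z^-))/2$.

**Definition 2** (Gadget). A gadget has a sign $\sigma\in\{\pm1\}$ and three *slots*, occupied by signals $x,y,z$ that need not be distinct. For each of the four sign triples with $\sigma_1\sigma_2\sigma_3=\sigma$, it has a new node, called a *junction*, which receives one edge from each of $x^{\sigma_1}$, $y^{\sigma_2}$, and $z^{\sigma_3}$.

**Lemma 2.** *Let $\gamma:=-\psi''(0)/(3\psi'(0))$. There are $\eta_0,c_0>0$, depending only on $\psi$, with the following property. Suppose that a signal $z$ occupies $d\ge1$ slots and that its terminals have no other edges. Suppose also that, in equilibrium, the terminal potentials of the gadgets containing $z$ lie in an interval of length $\eta\le\eta_0$. Then,*

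$$z=\frac\gamma d\sum_{\text{slots of }z}\sigma\,(1+\epsilon)\,xy,\qquad|\epsilon|\le c_0\eta,\tag{4}$$

*where, in each term, $\sigma$ is the sign of the gadget and $x,y$ occupy its other two slots.*

Appendix A derives this equation. The error in (4) is relative. Thus, $z$ follows the products even when they are far smaller than every fixed power of $\eta$.

## 4. Complexity Analysis

### 4.1. Estimating the Sparsity

**Theorem 1.** *Fix a rational $q\in(0,1)$ and $\theta>0$. In polynomial time, a straight-line program can be converted into an instance with $n=m=N$, uniform marginals, and costs in a four-element set depending only on $q$, such that*

$$g_L>0\ \Rightarrow\ \mathrm{nnz}(\Pi^q)\ge(1-\theta)N^2,\qquad g_L<0\ \Rightarrow\ \mathrm{nnz}(\Pi^q)\le\min\{N^{1+\theta},\theta N^2\}.$$

*In both cases, at most $N^{1+\theta}$ entries exceed $2^{-2^{N^c}}$, where $c=c(q,\theta)>0$.*

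The constant guess $1/2$ estimates the sparsity with error at most $1/2$. Theorem 1 shows that any smaller fixed error is PosSLP-hard to achieve. It also shows that a threshold at machine epsilon, or at $2^{-\mathrm{poly}(N)}$, can report a sparsity near 1 when the true value is near 0. These are worst-case statements about exact zeros. They do not suggest that the measurements on random data in [3] are inaccurate.

### 4.2. Identifying the Support

**Theorem 2.** *Fix a rational $q\in(0,1)$.*

*(a) Deciding whether a specified entry of $\Pi^q$ is positive is PosSLP-hard under many-one reductions, even when $D_{ij}=\|x_i-y_j\|_2^2$ for two finite subsets $\{x_i\}$ and $\{y_j\}$ of $\mathbb Q^3$.*

*(b) For some $c>0$ and infinitely many $N$, there is such an instance in which every input number has $O(\log N)$ bits and some entry satisfies $0<\Pi^q_{ij}\le2^{-2^{cN}}$.*

*(c) For arbitrary rational instances, the support of $\Pi^q$ can be computed in polynomial time with a PosSLP oracle.*

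Hence, finding the support, computing the sparsity, and estimating the sparsity with any fixed error below $1/2$ are all polynomial-time Turing equivalent to PosSLP.

Table 1 compares this with the endpoints. The column $q=0$ follows from [10], which returns an exact rational plan of polynomial bit length. At $q=1$, summing $\Pi_{ij}\Pi_{kl}\ge e^{-4\|D\|_\infty/\lambda}\Pi_{il}\Pi_{kj}$ over $k,l$ gives $\Pi_{ij}\ge e^{-4\|D\|_\infty/\lambda}a_ib_j$.

**Table 1.** Exact zeros along the deformation. The last row assumes input numbers of $O(\log N)$ bits.

| | $q=0$ | Rational $q\in(0,1)$ | $q=1$ |
|---|---|---|---|
| Finding the support | Polynomial time | Equivalent to PosSLP | Trivial |
| Smallest nonzero entry | $\ge2^{-\mathrm{poly}(N)}$ | Can be $\le2^{-2^{cN}}$ | $\ge2^{-\mathrm{poly}(N)}$ |

### 4.3. Proofs

The lower bounds rest on Lemma 3, and the upper bound rests on Lemma 4. Both are proved in Appendix C.

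**Lemma 3.** *For each law, there are a rational bias $\delta$ and an integer $K_0\ge3$ with the following property. Given a program of length $L\ge1$ and an integer $K\ge L+K_0$, one can construct, in time polynomial in $K$, a network with two terminals $o^\pm$ such that $U:=\phi(o^+)-\phi(o^-)$ satisfies*

$$\operatorname{sign}U=\operatorname{sign}g_L,\qquad|U|\le2^{-2^{K-1}}.$$

*The network has $O(L(K+L^2))$ edges, each directed from a terminal to a junction. All degrees belong to $\{2,3,2d,2d+1\}$, where $d=6L+18$.*

**Lemma 4.** *For $0<\varepsilon\le1/4$, a matrix $X$ with $\|X-\Pi^q\|_\infty\le\varepsilon$ can be found with $\mathrm{poly}(N,\log\log(1/\varepsilon))$ arithmetic operations and comparisons.*

**Proof of Theorem 1.** We may assume that $1/\theta$ is an integer that is at least 3. Apply Lemma 3 to the law of Example 1 with $K=L+K_0$.

*Construction.* Add nodes $w_1,w_2,w_3$, the edges $(o^+,w_1)$, $(w_2,w_1)$, $(o^-,w_3)$, and $\mu:=2(|E|+3)/\theta$ parallel edges $(w_2,w_3)$. Let $E'$ be the enlarged edge set. Every node is either only a tail or only a head.

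Let $\Delta$ be the square of the least common multiple of the degrees. It is polynomially bounded because at most five distinct degrees occur. Put

$$R:=(\Delta|E'|)^{\beta/\theta-1},\qquad N:=R|E'|,\qquad T:=(\Delta N)^p.$$

Then $T$ is an integer, so $\lambda=pT$ is rational. Also, $\Delta\le\min\{N^\theta,\theta N\}$.

Replace each node $w$ by a class indexed by $[\deg w]\times\mathbb Z_R$. Tail classes are rows and head classes are columns, which gives $N$ of each. For the edges $e=(w,w')$, choose pairwise disjoint sets $I_e\subseteq\mathbb Z_R$ of size $\Delta/(\deg w\deg w')$. This is possible because $R\ge\Delta|E'|$.

A cell between the classes $w$ and $w'$ has *type $e$* if the difference of its two $\mathbb Z_R$-indices lies in $I_e$. Thus, for every edge $e$ incident to a node $w$, each member of the class $w$ has $\Delta/\deg w$ cells of type $e$. In total, it has $\Delta$ typed cells.

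Call the untyped cells between the classes $w_2$ and $w_3$ *probes*. Both nodes have degree $\mu+1$, so all members of these two classes have the same number $\nu$ of probes. Assign the costs

$$D_{ij}=\begin{cases}2-\delta&\text{on cells of type }e_0,\\2&\text{on other typed cells},\\3&\text{on probes},\\4&\text{elsewhere}.\end{cases}$$

*The optimal plan.* Regard the path $o^+,w_1,w_2,w_3,o^-$ as four elements in series. As functions of the successive potential drops, their currents are

$$\psi(V),\qquad-\psi(-V),\qquad\mu\psi(V)+\frac{(\mu+1)\nu}{\Delta}[V]_+^s,\qquad-\psi(-V).$$

Each is an increasing bijection that fixes 0. Hence, the path acts as a load, and its four drops have the sign of their sum. Let $\phi$ be the loaded equilibrium, extended to $w_1,w_2,w_3$. By Lemma 1, all potentials differ by at most $\delta$. Moreover, $V_*:=\phi(w_2)-\phi(w_3)$ has the sign of $g_L$, and $|V_*|\le|U|$.

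For a row $i$ in the class $w$ and a column $j$ in the class $w'$, define

$$P_{ij}:=[3+\phi(w)-\phi(w')-D_{ij}]_+^s.$$

This equals $1+J_e$ on cells of type $e$, equals $[V_*]_+^s$ on probes, and vanishes elsewhere. The sum along a member of the class $w$ is therefore $\Delta$ plus $\Delta/\deg w$ times the total current at $w$, including the probe term. This current is zero. Consequently, $P/(\Delta N)$ has uniform marginals and the form (2), so it is $\Pi^q$.

*Counting.* If $g_L<0$, only the $\Delta N$ typed cells are nonzero. If $g_L>0$, the entire block $w_2\times w_3$ is positive, and its share of the cells is at least $(\mu/|E'|)^2\ge1-\theta$. Finally, every probe entry is at most $2^{-2^{K-1}}$, and $N=K^{O(1)}$. $\square$

**Proof of Theorem 2.** *(a)* Apply Lemma 3 to the law of Example 2. The rows are the nodes, numbered $1,\dots,n$. Each column has two distinguished rows $(w,w')$, two reference entries, and two heights $(h,h')$:

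| Column | $(w,w')$ | Reference entries | $(h,h')$ |
|---|---|---|---|
| One for each $e\in E$ | Ends of $e$ | $(1,f)$ | $(1+\delta\mathbf 1_{e=e_0},\,2^\alpha)$ |
| Each of $k$ probes | $(o^+,o^-)$ | $(0,1)$ | $(0,1)$ |

Take the least $k\ge1$ for which the total reference mass $\Sigma:=(1+f)|E|+k$ is a $\beta$th power. Then $k=O(|E|)$. Let $a$ and $b$ be the marginals of the reference entries divided by $\Sigma$, and let $T:=\Sigma^p$.

We embed the instance using the neighborliness of the moment curve [19]. For the $j$th column, let $\ell_j$ be the affine function with $\ell_j(w)=h$ and $\ell_j(w')=h'$. With $M:=m+(n+1)f+2$, set

$$h_j(t):=\ell_j(t)+j(t-w)(t-w')-M(t-w)^2(t-w')^2.$$

Because $|\ell_j|\le(n+1)f$ on $[n]$, we have $h_j(t)\le-2$ for $t\in[n]\setminus\{w,w'\}$. Put $x_t:=(t,t^2,t^3)$, and define $y_j\in\mathbb Q^3$ by the polynomial identity

$$h_j(t)=-Mt^4+2\langle x_t,y_j\rangle+h_j(0).$$

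The points $y_j$ are distinct because the coefficient of $t^2$ is congruent to $j$ modulo $M$. Moreover, $h_j(t)+\|x_t-y_j\|_2^2$ is the sum of a function of $t$ and a function of $j$. By (2), it suffices to find numbers $\phi(t)$ and $\vartheta_j$ for which

$$P_{tj}:=[h_j(t)+\phi(t)-\vartheta_j]_+^s$$

has the reference marginals. We then have $\Pi^q=P/\Sigma$.

Let $\Gamma_0:[0,2]\to[0,1]$ be the inverse of

$$J\mapsto J^p+\big(1-(1-J)^p\big),\tag{5}$$

extended by constants outside $[0,2]$. Let $\phi$ be the equilibrium with the load $k\Gamma_0$, and put $U':=\phi(o^+)-\phi(o^-)$. Set $J_j:=J_e$ for the column of $e$, and $J_j:=\Gamma_0(U')$ for a probe. If $(r,r')$ are the reference entries of column $j$, choose

$$\vartheta_j:=\phi(w')+h'-(r'-J_j)^p.$$

Then $P_{w'j}=r'-J_j$, and (3) or (5) gives $P_{wj}=r+J_j$. This includes a probe with $U'\le0$, for which $P_{wj}=[U']_+^s=0$.

The two summands in (3) have the same sign, and so do those in (5). Lemma 1(b) thus gives $|\vartheta_j-\phi(w')|\le\delta$ and $|\phi(t)-\vartheta_j|\le1$. Hence, the other entries of the column vanish. The column sums are now correct, and the row sums are correct by conservation of current.

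The entry of $\Pi^q$ in row $o^+$ of a probe column is $\Gamma_0(U')/\Sigma$. By Lemma 1(c), it is positive exactly when $g_L>0$.

*(b)* Use the program $g_1=g_0+g_0$ and let $K$ grow. Then $N=\Theta(K)$, and all numerators and denominators are polynomially bounded. By (5), $0<\Gamma_0(U')\le(U')^s\le2^{-2^{K-1}}$.

*(c)* Compute the bound $\varepsilon_0$ of Lemma A2 by repeated squaring. Apply Lemma 4 with $\varepsilon=\varepsilon_0/4$, and compare each entry with $\varepsilon_0/2$. This identifies the support with polynomially many exact operations, so the characterization in Section 2.3 applies. $\square$

**Remark 1.** In (a), the third dimension allows an arbitrary graph to be embedded. We do not know the complexity of the problem on the line or in the plane.

## 5. Dependence on the Deformation Parameter

Even when the sparsity cannot be computed, one might hope to order it by $q$, as in the experiments of [3]. No such ordering holds in general.

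**Theorem 3.** *Let $0<q_1<1$, let $S:[0,q_1]\to[0,1]$ be continuous, and let $\lambda,\theta>0$. There is one instance, with strength $\lambda$ and two cost values, such that*

$$|\mathrm{sp}(\Pi^q)-S(q)|\le\theta\quad\text{for all }q\in[0,q_1].$$

**Proof.** Write $G(\pi):=\pi^{1-q}/(1-q)$, so that $G'(2^{-l})=2^{lq}$. Fix an integer $M\ge4/\theta$. By the Weierstrass theorem, the functions $q\mapsto2^{lq}$, $l\ge1$, span a dense subspace of $C[0,q_1]$. We can therefore choose $L$, coefficients $A_{kl}$, and then a small $\eta>0$ such that

$$F_k(q):=\sum_{l=1}^L\big(G(2^{-l}+\eta A_{kl})-G(2^{-l})\big)$$

has positive arguments and satisfies

$$\left|\frac{F_k(q)}\eta-\Big(\frac kM-S(q)\Big)\right|\le\frac1{2M}\qquad(k\in[M],\ q\le q_1).\tag{6}$$

Choose $\zeta\in(0,1)$ below all these arguments and so small that $G(\zeta)\le\eta/(2M)$ for $q\le q_1$.

The instance has $R$ *common rows*. For each $k\in[M]$, it also has its own group $\mathcal B$ of $R$ columns, its own columns $c_0,\dots,c_L$, and its own rows $r_0,\dots,r_L$. Given a parameter $J=J_k\in[0,\zeta]$, consider the following entries, where $l\in[L]$.

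| Row | Column | Entry |
|---|---|---|
| Common | In $\mathcal B$ | $J/R^2$ |
| Common | $c_L$ | $(\zeta-J)/R$ |
| $r_0$ | In $\mathcal B$ | $1-J/R$ |
| $r_0$ | $c_0$ | $1+J$ |
| $r_l$ | $c_{l-1}$ | $2^{-l}+\eta A_{kl}-J$ |
| $r_l$ | $c_l$ | $2^{-l}+J$ |

The marginals do not depend on the $J_k$. Divide them by the total mass $\Sigma$ to obtain $a$ and $b$. Give the listed cells cost 0 and all other cells a large cost $C$.

Fix $q$. On the listed cells, we seek potentials such that $u_i-v_j$ equals $G$ of the entry when the entry is positive, and is nonpositive otherwise. Set $u=0$ on the common rows.

For each $k$, the last four lines of the table form a tree with positive entries. They determine the potentials on that tree up to a constant. The columns of $\mathcal B$ share one potential $v_{\mathcal B}$. The difference $v(c_L)-v_{\mathcal B}$ is continuous in $J$ and equals $F_k(q)$ at $J=0$. Define

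$$\Xi(J):=v(c_L)-v_{\mathcal B}+G\big((\zeta-J)/R\big)-G(J/R^2).$$

- If $\Xi(0)\le0$, take $J=0$ and fix the constant by $v(c_L)=-G(\zeta/R)$. Then $-v_{\mathcal B}=\Xi(0)\le0$, as required.
- If $\Xi(0)>0$, let $J$ be a zero of $\Xi$ in $(0,\zeta)$. If there is none, take $J=\zeta$, where $\Xi(\zeta)\ge0$. Fix the constant by $v_{\mathcal B}=-G(J/R^2)$. Then $-v(c_L)=G((\zeta-J)/R)-\Xi(J)$, as required.

Multiply the potentials by $\lambda\Sigma^{q-1}$. They are bounded uniformly in $q\le q_1$. Hence, for one sufficiently large $C$, the normalized matrix satisfies (2) on all cells for every such $q$.

The block between the common rows and the $k$th group is thus entirely zero if $\Xi(0)\le0$, and entirely positive otherwise. By (6), it is zero for $k\le MS(q)-1$ and positive for $k>MS(q)+1$. The fraction of zero blocks is therefore within $2/M\le\theta/2$ of $S(q)$. For large $R$, the cells outside these blocks form a fraction of at most $\theta/2$. $\square$

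## Appendix A. Derivation of the Gadget Equation

**Proof of Lemma 2.** Translate the potentials so that those of the relevant terminals lie in $[-\eta,\eta]$. A junction whose three edges start at potentials $A,B,C$ has the unique potential $\vartheta$ satisfying

$$\psi(A-\vartheta)+\psi(B-\vartheta)+\psi(C-\vartheta)=0.$$

By the implicit function theorem, $\vartheta$ and $I(A,B,C):=\psi(C-\vartheta)$ are analytic near the origin. Let $\bar A$ be the mean of $A,B,C$, and put $\mathcal V:=(A^2+B^2+C^2)/3-\bar A^2$. Up to terms of third order,

$$\vartheta=\bar A+\frac{\psi''(0)}{2\psi'(0)}\mathcal V,\qquad I=\psi'(0)(C-\bar A)+\frac{\psi''(0)}2\big((C-\bar A)^2-\mathcal V\big).$$

In particular, $\partial_CI(0)=2\psi'(0)/3$ and $\partial_A\partial_BI(0)=2\psi''(0)/9$.

Consider one slot of $z$, which we may take to be the third by symmetry. Write the terminal potentials as $\bar x\pm x$, $\bar y\pm y$, and $\bar z\pm z$. We treat these six quantities as independent variables, even if some signals coincide. Through this slot, the current leaving $z^+$ minus the current leaving $z^-$ is $4\Phi$, where

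$$\Phi=\frac14\sum_{\sigma_1\sigma_2\sigma_3=\sigma}\sigma_3\,I(\bar x+\sigma_1x,\ \bar y+\sigma_2y,\ \bar z+\sigma_3z).$$

The average of $\sigma_1^i\sigma_2^j\sigma_3^{k+1}$ over the four triples is 1 if all three exponents are even, $\sigma$ if all are odd, and 0 otherwise. Every surviving monomial $x^iy^jz^k$ is therefore divisible by $z$ in the first case and by $xy$ in the second. Collecting them gives the exact identity

$$\Phi=zF_1+\sigma xyF_2.$$

Here, $F_1$ and $F_2$ are analytic in the six variables, with $F_1(0)=2\psi'(0)/3$ and $F_2(0)=2\psi''(0)/9$. Both values are nonzero, so $F_i=F_i(0)(1+O(\eta))$.

Conservation at $z^+$ and $z^-$ makes the sum of $\Phi$ over the $d$ slots vanish. Solving for $z$ yields (4). The constant does not depend on $d$, because the average of $F_1$ over the slots is again $F_1(0)(1+O(\eta))$. $\square$

## Appendix B. Additional Lemmas

Put $\omega:=nm+1$.

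**Lemma A1.** *Let $X_{ij}=\chi_{ij}(u_i-v_j)$ and $X'_{ij}=\chi_{ij}(u'_i-v'_j)$, where the $\chi_{ij}$ are nondecreasing. If $X',Y\in\mathcal U(a,b)$, then $\|X'-Y\|_\infty\le\omega\|X-Y\|_\infty$.*

**Proof.** View $X-X'$ as a flow on the complete bipartite graph. It runs strictly downhill for the potential $(u-u',v-v')$, so it is acyclic and decomposes into paths. No edge carries more than the total supply. This supply is half the $\ell_1$ norm of the marginals of $X-Y$, which is at most $nm\|X-Y\|_\infty$. The triangle inequality finishes the proof. $\square$

**Lemma A2.** *There is a constant $C$ such that, for every instance of bit length $B$, each nonzero entry of $\Pi^q$ is at least $\varepsilon_0:=2^{-2^{B^C}}$.*

**Proof.** We use quantifier elimination over the reals (Theorem 14.16 of [20]) in the following form. Suppose that an existential formula has one free variable, $k$ quantified variables, degrees at most $\beta$, and $\tau$-bit integer coefficients. Then it is equivalent to a quantifier-free formula whose polynomials have $\tau\beta^{O(k)}$-bit integer coefficients.

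Introduce variables $u$, $v$, and $w_{ij}\ge0$ with $w_{ij}^\alpha=[(u_i-v_j-D_{ij})/T]_+$ and $(w_{ij}^\beta)\in\mathcal U(a,b)$. By (2), this defines any specified entry of $\Pi^q$ by such a formula, with $k$ and $\tau$ polynomial in $B$. A quantifier-free formula that defines a single point must contain a nonzero polynomial vanishing there. Cauchy's root bound gives the claim. $\square$

## Appendix C. Deferred Proofs

### Appendix C.1. Proof of Lemma 1

The absence of a load is the case $\Gamma=0$. Write $U=\phi(o^+)-\phi(o^-)$. Equilibria are the critical points of

$$\sum_{e\in E}\int_0^{V_e+\delta\mathbf 1_{e=e_0}}\psi+\int_0^U\Gamma.$$

By connectivity, this function is strictly convex and coercive modulo constants. This gives existence and uniqueness.

*(a)* Suppose that the maximum over $W$ and its neighbors is attained at a node of $W$. All currents leaving that node are nonnegative and sum to zero, so its neighbors in $E$ have the same potential. By connectivity, the maximum spreads to a neighbor outside $W$. The minimum is treated in the same way.

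*(b)* Multiplying the conservation equations by $\phi$ gives $\sum_eJ_eV_e+\Gamma(U)U=0$. Every term except that of $e_0$ is nonnegative. Hence, $\psi(V_{e_0}+\delta)V_{e_0}\le0$, which means that $V_{e_0}\in[-\delta,0]$. Now apply (a) to all nodes other than the ends of $e_0$.

*(c)* Let primes refer to the loaded equilibrium and unprimed quantities to the unloaded one. Subtracting the conservation equations and multiplying by $\phi'-\phi$ gives

$$\sum_e(J'_e-J_e)(V'_e-V_e)+\Gamma(U')(U'-U)=0.$$

The sum over $e$ is nonnegative and vanishes only if $\phi'-\phi$ is constant. If $\Gamma(U')=0$, it follows that $U'=U$. If $\Gamma(U')>0$, then $0<U'\le U$. If $\Gamma(U')<0$, then $U\le U'<0$. $\square$

### Appendix C.2. Proof of Lemma 3

*Construction.* We arrange signals in layers $0,\dots,K+L$. Each signal $z$ outside layer 0 is assigned a form $Q_z$, which is a sum of one or two signed products of signals in the preceding layer.

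- Layer $\ell\le K$ has one signal $t_\ell$. For $\ell\ge1$, its form is $t_{\ell-1}^2$.
- Layer $K+k$ has signals $z_{k,0},\dots,z_{k,k}$, where $z_{0,0}=t_K$. For $i<k$, the form of $z_{k,i}$ is $z_{k-1,i}z_{k-1,0}$.
- The form of $z_{k,k}$ is $z_{k-1,i}z_{k-1,j}$ if $g_k=g_ig_j$. It is $z_{k-1,i}z_{k-1,0}\pm z_{k-1,j}z_{k-1,0}$ if $g_k=g_i\pm g_j$.

Evaluating the forms exactly from $z_{0,0}=1$ gives $z_{k,i}=g_i$.

For each term $\sigma xy$ of $Q_z$, install three gadgets of sign $\sigma$ on $(x,y,z)$. The number of slots of each signal is now a multiple of 3 and is at most $d=6L+18$. Raise it to exactly $d$ by adding gadgets of sign $+1$ on $(z,z,z)$. Finally, add a junction $w_0$ with the edges $e_0=(t_0^+,w_0)$ and $(t_0^-,w_0)$.

The network is connected. Each slot gives two edges to each of its terminals, so the size and degrees are as stated. Let $c:=2c_0+|\gamma|$, and fix a positive rational $\delta\le\min\{1/2,\eta_0,1/(8c)\}$.

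*The first signal is nonzero.* Suppose that $t_0=0$. By Lemma 1(a), all nodes except $w_0$ have the same potential. Conservation at $t_0^\pm$ then forces zero current on both edges at $w_0$. This gives $\phi(t_0^+)+\delta=\phi(w_0)=\phi(t_0^-)$, a contradiction.

*One layer.* Rescale each signal as $\hat z:=3\gamma z/d$, and let $\hat Q_z$ be its form evaluated at the rescaled signals. Outside layer 0, Equation (4) becomes

$$\hat z=\frac13\sum_{\text{slots of }z}\sigma(1+\epsilon)\hat x\hat y.$$

Let $M_\ell$ be the largest $|\hat z|$ in layer $\ell$. Let $\eta_\ell\le\delta$ be the largest potential difference among the terminals of layers $\ge\ell$.

Take $z$ in layer $\ell\ge1$. Its at most six defining slots contribute $\hat Q_z$, with an error of at most $2c_0\eta_{\ell-1}M_{\ell-1}^2$. In each remaining slot, one factor lies in layer $\ell$ and the other lies in a layer $\ge\ell$. The latter has modulus at most $3|\gamma|\eta_{\ell-1}/(2d)$. Because $|1+\epsilon|\le2$, these slots contribute at most $|\gamma|\eta_{\ell-1}M_\ell$ in total. Thus,

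$$|\hat z-\hat Q_z|\le c\,\eta_{\ell-1}(M_{\ell-1}^2+M_\ell).$$

Using $|\hat Q_z|\le2M_{\ell-1}^2$ and $c\eta_{\ell-1}\le1/8$, we obtain

$$M_\ell\le3M_{\ell-1}^2,\qquad|\hat z-\hat Q_z|\le4c\,\eta_{\ell-1}M_{\ell-1}^2.\tag{A1}$$

*The first $K$ layers.* We have $0<|\hat t_0|\le1/4$. By (A1), $\frac12\hat t_{\ell-1}^2\le\hat t_\ell\le\frac32\hat t_{\ell-1}^2$ for $\ell\in[K]$. It follows that $0<2\hat t_K\le2^{-2^K}$.

The later layers and their gadgets meet the rest of the network only at $t_K^\pm$. Lemma 1(a) therefore gives

$$\eta_K=2|t_K|\le\frac d{3|\gamma|}\,2^{-2^K}.\tag{A2}$$

*The program.* Put $\tilde z_{k,i}:=\hat z_{k,i}/\hat t_K^{\,2^k}$ and $B_k:=3^{2^k}$. By (A1) and induction, $|\tilde z_{k,i}|\le B_k/3$. The same bound holds for $|g_i|$ with $i\le k$. The errors $\mathcal E_k:=\max_i|\tilde z_{k,i}-g_i|$ thus satisfy $\mathcal E_0=0$ and

$$\mathcal E_k\le\tfrac43B_{k-1}\mathcal E_{k-1}+\tfrac49c\,\eta_KB_k.$$

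Another induction gives $\mathcal E_k\le4c\,\eta_K2^kB_k\le4c\,\eta_K6^{2^k}$.

By (A2), there is a constant $K_0\ge3$ such that $K\ge L+K_0$ ensures both $\mathcal E_L<1$ and $\eta_K\le2^{-2^{K-1}}$. Because $g_L$ is a nonzero integer, $\hat z_{L,L}$ has its sign. Take $o^\pm:=z_{L,L}^\pm$ if $\gamma>0$, and interchange them otherwise. Then $U$ has the sign of $g_L$, and $|U|\le\eta_K$. $\square$

### Appendix C.3. Proof of Lemma 4

Végh's algorithm [10] solves a capacitated minimum-cost flow problem with separable convex quadratic costs exactly. Its number of arithmetic operations and comparisons is polynomial in the number of arcs. Parallel arcs extend it to convex piecewise quadratic costs.

We maintain a matrix $X$ and a bound $\rho\ge\|X-\Pi^q\|_\infty$, starting from $X=ab^\top$ and $\rho=1$. We stop when $\rho\le\varepsilon$.

*One round.* Set $\ell:=\rho/(12\omega^2)$. For each cell, choose $O(\omega^2)$ knots in $[0,1]$, including 0 and 1, such that every knot interval meeting $[X_{ij}-2\rho,X_{ij}+2\rho]$ has length at most $\ell$.

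We take the knots to be $\beta$th powers of rationals by approximating the $\beta$th roots of a grid of spacing $\ell/2$. Each root needs $\mathrm{poly}(\log\log(1/\ell))$ operations: binary search on its exponent, a constant number of bisections, and then Newton's method.

Let $\chi(h):=[h]_+^s$. Let $\tilde\chi_{ij}$ vanish for $h\le0$, interpolate the points $(\pi^p,\pi)$ linearly as $\pi$ ranges over the knots, and keep its last slope beyond 1. Végh's algorithm finds the minimizer $\tilde\Pi$ over $\mathcal U(a,b)$ of

$$\frac{\langle D,\Pi\rangle}T+\sum_{i,j}\int_0^{\Pi_{ij}}\tilde\chi_{ij}^{-1}.$$

We have $\Pi^q_{ij}=\chi(H_{ij})$ and $\tilde\Pi_{ij}=\tilde\chi_{ij}(\tilde H_{ij})$, where both $H$ and $\tilde H$ have the form $(u_i-v_j-D_{ij})/T$.

*Interpolation error.* The error $\mathcal E:=\tilde\chi_{ij}-\chi$ vanishes for $h\le0$. Over a knot interval $[\pi',\pi'']$ of length at most $\ell$, we have $0\le\mathcal E\le\ell$. If $\pi'>0$, comparing the slopes of $\chi$ at the two ends gives

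$$\mathcal E\le\ell\big((\pi''/\pi')^q-1\big)\le\ell^2/\pi'.$$

Together, these bounds give $\mathcal E\le2\ell^2/\pi$ for every positive $\pi$ in the interval. In addition, if $\chi(h)\le\ell$, convexity of $\tilde\chi_{ij}$ gives $\mathcal E(h)\le\chi(h)^p(2\ell)^q$.

Define $\Theta(\pi):=\min\{\pi/\ell,\ell/\pi\}$, with $\Theta(0)=0$. This function is $1/\ell$-Lipschitz. Because also $\mathcal E\le\tilde\chi_{ij}$, on these intervals we obtain

$$\mathcal E(h)\le2\ell\,\Theta(\chi(h))^p,\qquad\mathcal E(h)\le2\ell\,\Theta(\tilde\chi_{ij}(h)).\tag{A3}$$

*The new bound.* Put $r:=\max_{i,j}\Theta(\Pi^q_{ij})\le1$. Apply Lemma A1 with the functions $\tilde\chi_{ij}$, using the first bound in (A3) at $H$. This gives

$$\|\tilde\Pi-\Pi^q\|_\infty\le2\omega\ell r^p\le\rho.$$

Hence, the entries of $\tilde\Pi$ also lie in short knot intervals. Apply Lemma A1 again with the function $\chi$, using the second bound in (A3) at $\tilde H$. It shows that the computable positive number

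$$\rho^+:=2\omega\ell\max_{i,j}\Theta(\tilde\Pi_{ij})$$

bounds $\|\tilde\Pi-\Pi^q\|_\infty$. By the Lipschitz property,

$$\rho^+\le2\omega\ell(r+2\omega r^p)\le\rho r^p/2.$$

The next round starts from $(\tilde\Pi,\rho^+)$.

*Number of rounds.* Let $y:=\log_2(1/\ell)$ and $\mathcal Y:=\{\log_2(1/\Pi^q_{ij}):\Pi^q_{ij}>0\}$. Then $r=2^{-\operatorname{dist}(y,\mathcal Y)}$, so

$$y^+\ge y+1+p\operatorname{dist}(y,\mathcal Y).$$

Before termination, $y\le y_*:=\log_2(12\omega^2/\varepsilon)$. The set $\mathcal Y$ cuts $[0,y_*]$ into at most $\omega$ intervals.

In the left half of an interval, each round increases the distance from the left end by at least 1 and by a factor of at least $1+p$. In the right half, the distance to the right end is multiplied by at most $1-p$ and then reduced by at least 1. Each interval is therefore crossed in $O(\log y_*)$ rounds, which proves the lemma. $\square$
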